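\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\WW}{\widetilde{W}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{Exact conservativeness of the smoothed\\ Wilcoxon rank sum test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smoothed Wilcoxon rank sum test is not distribution-free. We prove that it nevertheless keeps its level exactly when it is referred to the ordinary Wilcoxon table, provided the samples are large and of comparable size. The required size does not depend on the population, the nonnegative kernel or the bandwidth, and exponentially small levels are allowed. The result includes the classical midrank test with arbitrary ties. Conditionally on the pooled sample the statement is false, and we find the largest excess, which is an explicit constant divided by the sample size.
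\end{abstract}

Suppose that two samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are observed, and put $N=m+n$. Under the null hypothesis all $N$ observations are independent with a common distribution function $F$, on which we impose no condition. Moriyama \& Maesono \cite{MM} replace the indicator in the Wilcoxon statistic by an integrated kernel, so that the $p$-value varies continuously with the data. The null distribution then depends on $F$. They give a normal approximation with error $o(N^{-1/2})$ for a fixed smooth density and a sufficiently small bandwidth. Maesono et al.\ \cite{MML} give Edgeworth expansions for the one-sample analogues under conditions of the same kind.

We ask whether the dependence on $F$ has a direction: can smoothing ever make a false rejection more likely than the Wilcoxon table says? For bandwidth zero this is a question about ties. Midranks reduce the variance, so the table for untied data is conservative in the limit (see Hemelrijk \cite{Hem} and Putter \cite{Put}). Lehman \cite{Leh} compares exact and approximate distributions numerically for some tie patterns. More generally, majorization of the scores gives a convex ordering of the statistics, a result of Karlin (see \cite{MOA}) from which Greene \& Wellner \cite{GW} and Ai et al.\ \cite{AKP} derive tail bounds. A convex ordering, however, does not order the tail probabilities themselves. The known Edgeworth and saddlepoint approximations \cite{BZ,Rob78,Rob82,FE} do not settle the question either. The difference between the two tails can be arbitrarily small for a given $N$, and it is then hidden by their remainders.

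We prove the inequality between the two tails with no remainder term (Theorem~\ref{main}). As far as we know, it is new even for midranks. It yields a continuous $p$-value that is valid for every $F$, and it determines the largest size of the test of \cite{MM} up to $o(N^{-1})$ (Theorem~\ref{normal}). Exact results for rank tests usually follow from exchangeability alone. This one does not, and Theorem~\ref{cond} gives the sharp loss when only exchangeability is assumed.

\section{The smoothed rank sum test}

\subsection{Test statistics}

Throughout, $K:\mathbb R\to[0,1]$ is nondecreasing, with $K(x)+K(-x)=1$ and $K(\infty)=1$. For a bandwidth $h>0$ we put
$$\WW=\sum_{i=1}^m\sum_{j=1}^nK\Bigl(\frac{Y_j-X_i}{h}\Bigr).$$
The integral of any symmetric probability density is allowed, including the Epanechnikov kernel used in \cite{MM}. So is $K_0(x)=(1+\sgn x)/2$, for which $\WW$ is the Mann--Whitney statistic with midranks.

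Let $W$ have the null distribution of the Mann--Whitney statistic for continuous $F$. Its mean is $mn/2$ and its variance is $\sigma^2=mn(N+1)/12$. We write $Q$ for the Wilcoxon table read with linear interpolation:
$$Q(k)=P(W\ge k)\quad(k\in\mathbb Z),\qquad Q\text{ is linear on each }[k,k+1].$$
The standard normal distribution function and density are $\Phi$ and $\phi$, and $P_0$, $E_0$ refer to the null hypothesis.

\subsection{Smoothed scores}

Let $Z_1,\dots,Z_N$ be the pooled sample, with order statistics $Z_{(1)}\le\dots\le Z_{(N)}$. Define
$$p_{ij}=K\Bigl(\frac{Z_{(i)}-Z_{(j)}}h\Bigr),\qquad a_i=\sum_{j=1}^N\Bigl(p_{ij}-\frac12\Bigr),\qquad r_i=i-\frac{N+1}2,\qquad e_i=a_i-r_i .$$
Put $S_a=\sum_{i\in A}a_i$, where $A$ is a uniformly chosen $n$-subset of $\{1,\dots,N\}$. Since $p_{ij}+p_{ji}=1$, the conditional law of $\WW-mn/2$ given the order statistics is that of $S_a$. The law of $W-mn/2$ is that of $S_r$. In $P(S_a\ge y)$ the vector $a$ is always held fixed. We measure the amount of smoothing by
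$$\Delta=\sum_ir_i^2-\sum_ia_i^2 .$$
For midranks with tied groups of sizes $t_1,t_2,\dots$, this is the usual correction $\sum(t_j^3-t_j)/12$.

\begin{lemma}\label{scores}
{\rm(i)} We have $|a_i|\le N/2$, $\sum|e_i|\le2\Delta$ and $\sum e_i^2\le\Delta$, and
$$\sum_{i<j}(j-i)p_{ij}\le\Delta\le2\sum_{i<j}(j-i)p_{ij}.$$
{\rm(ii)} For $i<j$ we have $p_{ij}\le6\Delta/(j-i)^3$.

\noindent{\rm(iii)} There is a function $\mu\ge0$ on $[-N/2,N/2]$ with integral $\Delta/2$ such that $\sum f(r_i)-\sum f(a_i)=\int f''\mu$ for every complex-valued $C^2$ function $f$.

\noindent{\rm(iv)} $P_0(\Delta\ge15)\le N^{10}(E_0\Delta)^2$.
\end{lemma}
\noindent{\it Proof.} This is proved in Section~\ref{app}. Part (iii) is the familiar majorization of the score vector of a tournament by the ranks (see \cite{MOA}).

\section{Significance probability of the smoothed test}

\subsection{Exact level}

\begin{theorem}\label{main}
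For each $\ep\in(0,1/4)$ there is $N_0(\ep)$ with the following property. If $N\ge N_0(\ep)$, $\min(m,n)\ge\ep N$ and
\begin{equation}\label{range}
\frac{mn}2+N^{1+\ep}\le w\le(1-\ep)mn ,
\end{equation}
then for every $F$, every $K$ and every $h>0$,
$$P_0(\WW\ge w)\le Q(w).$$
Equality holds only when $w$ is an integer, $K=K_0$ and $F$ is continuous.
\end{theorem}
\noindent{\it Proof.} The details are in Section~\ref{app}, and we describe the idea here. We bound the indicator of the rejection region by a band-limited function that agrees with it on a lattice of span one. Nothing is lost for the unsmoothed statistic, so all errors can be made proportional to the amount of smoothing. Frequencies near $0$ lower the tail. Frequencies near $\pm2\pi$ are not always negligible, but their leading term has the same sign. The other frequencies matter only when the scores lie close to a lattice, and independent sampling makes this very unlikely.

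\begin{corollary}\label{pvalue}
For each $\ep\in(0,1/4)$ there are $c>0$ and $N_1$ such that, if $N\ge N_1$ and $\min(m,n)\ge\ep N$, then for all $F$, $K$ and $h$,
$$P_0\{Q(\WW)\le\alpha\}\le\alpha\qquad\text{whenever}\quad e^{-cN}\le\alpha\le\tfrac12-N^{-1/2+\ep}.$$
\end{corollary}
\noindent{\it Proof.} The function $Q$ is strictly decreasing on $[0,mn+1]$. By Hoeffding's inequality and the Berry--Esseen bound (\ref{BE}), the solution of $Q(w)=\alpha$ satisfies (\ref{range}) with $\ep/2$ in place of $\ep$. Now apply Theorem~\ref{main}.

\begin{remark}
For continuous $K$ the $p$-value $Q(\WW)$ is continuous in the data and needs no randomization. At a fixed level its critical value differs from the normal one by $o(\sigma)$, so the first order local power is that of the test in \cite{MM}. Changing the sign of the data gives the same bound for the lower tail, and hence for the two-sided test.
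\end{remark}

\subsection{Normal approximation}

The test in \cite{MM} uses a normal critical value with variance $mnN/12$. Its largest size follows from Theorem~\ref{main}.

\begin{theorem}\label{normal}
Let $n/N\to\lambda\in(0,1)$, $0<\alpha<1/2$ and $v=\Phi^{-1}(1-\alpha)$. Uniformly in $K$ and $h$,
\begin{multline*}
\sup_FP_0\Bigl(\WW>\frac{mn}2+v\sqrt{\frac{mnN}{12}}\Bigr)\\
=\alpha+\frac{v\phi(v)}N\Bigl\{\frac12-\frac{(1-\lambda+\lambda^2)(v^2-3)}{20\lambda(1-\lambda)}\Bigr\}+o(N^{-1}).
\end{multline*}
\end{theorem}
\noindent{\it Proof.} This is proved in Section~\ref{app}.

\section{Conditional significance probability}

One might expect the inequality of Theorem~\ref{main} to hold for each pooled sample separately. Take $m=n=5$, for which $Q(21)=12/252<0.05$. Suppose that $Z_{(2)}=\dots=Z_{(7)}$ and there are no other ties. The midrank statistic equals $21$ whenever the $Y$'s consist of the three largest values and two of the tied ones. This has conditional probability $15/252>0.05$. The failure persists in large samples.

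\begin{theorem}\label{cond}
Let $n/N\to\lambda\in(0,1)$ and $(w-mn/2)/\sigma\to v\in(0,\infty)$. For any sequences of $K$ and $h$,
$$\lim_{N\to\infty}N\Bigl\{\sup P\Bigl(S_a\ge w-\frac{mn}2\Bigr)-Q(w)\Bigr\}=\frac{3\phi(v)}{2\lambda(1-\lambda)v},$$
where the supremum is over all pooled samples.
\end{theorem}
\noindent{\it Proof.} This is proved in Section~\ref{app}. The limit is attained by tied groups of nearly equal size $d\asymp\sqrt N$. The coarser lattice raises the tail by a multiple of $dN^{-3/2}$, and the smaller variance lowers it by a multiple of $d^2N^{-2}$.

\begin{remark}
The upper bound in Theorem~\ref{cond} applies to any exchangeable sample, as in a randomized experiment. It also allows $h$ to be any symmetric function of the pooled sample. For equal sample sizes and level $0.05$, the largest excess is asymptotically $0.376/N$.
\end{remark}

\section{Examples}

Table~\ref{tab} compares Theorem~\ref{normal}, without its remainder, with the sizes simulated for six populations in \cite[Table 9]{MM}. The Monte Carlo standard errors are about $0.0007$ for $\alpha=0.05$ and $0.0003$ for $\alpha=0.01$.

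\begin{table}[h]
\caption{Largest size and the simulated sizes of \cite{MM}\label{tab}}
\begin{center}
\begin{tabular}{c|cc|cc}\hline
&\multicolumn{2}{c|}{$\alpha=0.05$}&\multicolumn{2}{c}{$\alpha=0.01$}\\
$(m,n)$&Theorem~\ref{normal}&simulated&Theorem~\ref{normal}&simulated\\\hline
(30,30)&0.0515&0.0509--0.0515&0.0101&0.0093--0.0103\\
(50,30)&0.0512&0.0500--0.0517&0.0101&0.0094--0.0106\\
(50,50)&0.0509&0.0501--0.0521&0.0101&0.0096--0.0104\\\hline
\end{tabular}
\end{center}
\end{table}

The following examples mark the limits of Theorem~\ref{main}.

\smallskip\noindent{\it Distance from the centre.} Let $n=9m$ and $K=K_0$, and let $F$ put mass $3/N$ at $1$ and the rest at $0$. If every $X_i$ is $0$ and some $Y_j$ is $1$, then $\WW\ge mn/2+N/20$. The probability of this event tends to $e^{-0.3}-e^{-3}>0.69$, while $Q(mn/2+N/20)\to1/2$. Thus the exponent of $N$ in (\ref{range}) cannot be taken below $1$.

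\smallskip\noindent{\it Sample sizes.} Let $n=1$, $K=K_0$ and $\alpha<1/2$, and let $F$ put mass $3\alpha/2$ at $1$ and the rest at $0$. For $w=(1-\alpha)m$ we have $P_0(\WW\ge w)\to3\alpha/2$ and $Q(w)\to\alpha$. So it is not enough that $N$ is large.

\smallskip\noindent{\it Signed kernels.} Suppose that the integral of a signed symmetric kernel satisfies $K(x_0)>1/2+1/\sqrt3$. For equal masses at $0$ and $hx_0$, the variable $(\WW-mn/2)/\sigma$ is asymptotically normal with variance $3\{K(x_0)-1/2\}^2>1$.

\smallskip\noindent{\it The smoothed median test.} The other statistic in \cite{MM} is $\widetilde M=\sum_iK^*((Z-X_i)/h)$, where $Z$ is the pooled median, $K^*(0)=0$ and $\int_0^\infty(1-K^*)=0$. These conditions force $K^*(x_0)>1$ for some $x_0>0$. Choose $p<1/2$ with $pK^*(x_0)>1/2$, and put mass $p$ at $-hx_0$ and the rest at $0$. Then $\widetilde M/m\to pK^*(x_0)$, so the largest size of that test tends to $1$.

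\smallskip
We have not computed $N_0(\ep)$, and the proof would give a very large value. We do not know whether Theorem~\ref{main} holds when $\min(m,n)$ is large but $o(N)$, or for $w$ up to $mn$.

\section{Appendices}\label{app}

\noindent{\bf Proof of Lemma~\ref{scores}}

The scores are nondecreasing, sum to zero and satisfy $|a_i|\le N/2$. Put $D_k=\sum_{i\le k}e_i=\sum_{i\le k<j}p_{ij}\ge0$. Summation by parts gives
$$\Delta=\sum_{k<N}D_k\{1+(a_{k+1}-a_k)\},\qquad\sum e_i^2=\sum_{k<N}D_k\{1-(a_{k+1}-a_k)\}.$$
Together with $\sum|e_i|\le2\sum D_k$ and $\sum D_k=\sum_{i<j}(j-i)p_{ij}$, this proves (i).

If $i\le i'<j'\le j$, then $p_{i'j'}\ge p_{ij}$. The sum of $j'-i'$ over these pairs is at least $(j-i)^3/6$, which gives (ii).

For (iii), take $\mu(\xi)=\sum(r_i-\xi)_+-\sum(a_i-\xi)_+$. This is nonnegative because all $D_k\ge0$. The identity is Taylor's formula, and $f(\xi)=\xi^2$ gives the integral of $\mu$.

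For (iv), call a pair $i<j$ close if $p_{ij}>N^{-3}$. Suppose that no two close pairs are disjoint. By monotonicity every close pair then has $j-i\le2$, so there are at most seven of them. Since $p_{ij}\le1/2$, part (i) gives $\Delta\le2(7+1/6)<15$. Two specified observations are close with probability at most $N^3E_0\Delta$, by (i) and Markov's inequality. Disjoint pairs of observations are independent, and a union bound proves (iv).

\bigskip\noindent{\bf Preliminaries for Theorem~\ref{main}}

From now on $c,C>0$ and all implied constants depend only on $\ep$, and $N$ is large in terms of $\ep$. Put $y=w-mn/2$ and $\ell(x)=\log(1+e^x)$. We use the integral representation of Erd\H os \& R\'enyi \cite{ER} with an exponential tilt, as in \cite{Rob82}. The tilt is chosen for $r$ and is used for every $a$.

\smallskip\noindent{\it The tilt.}
For $\vartheta\ge0$ let $\beta(\vartheta)$ solve $\sum\nu_j=n$, where $\nu_j=\ell'(\beta(\vartheta)+\vartheta r_j)$, and put $y(\vartheta)=\sum r_j\nu_j$. Then $y(0)=0$,
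$$|\beta(\vartheta)-\log(n/m)|\le N\vartheta/2,\qquad y'(\vartheta)=\min_x\sum\nu_j(1-\nu_j)(r_j-x)^2 .$$
The bound $|\ell'(x)-1(x>0)|\le e^{-|x|}$ and $\sum\nu_j=n$ imply $\sum|\nu_j-1(j>m)|\le4+4/\vartheta$. Hence $y(\vartheta)\ge mn/2-2N(1+1/\vartheta)$, which exceeds $y$ at $\vartheta=C_1/N$ for a suitable $C_1(\ep)$. On $[0,C_1/N]$ we have $y'(\vartheta)\asymp N^3$. So $y(\theta)=y$ has a solution with
\begin{equation}\label{theta}
\theta\asymp yN^{-3},\qquad cN^{-2+\ep}\le\theta\le C/N .
\end{equation}
We fix $\beta=\beta(\theta)$ and the corresponding $\nu_j$. Then $\beta+\theta\xi$ is bounded for $|\xi|\le N/2$.

Write $z=\theta+\ii t$, and define
\begin{align*}
\chi_a(s,t)&=e^{-\ii ns-\ii ty}\prod_j\frac{1+e^{\beta+\ii s+za_j}}{1+e^{\beta+\theta r_j}},\\
L&=\frac1{4\pi^2}\binom Nn^{-1}e^{-n\beta-\theta y}\prod_j(1+e^{\beta+\theta r_j}).
\end{align*}
Expanding the product gives
\begin{equation}\label{mgf}
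Ee^{z(S_a-y)}=2\pi L\int_{-\pi}^\pi\chi_a(s,t)\,ds .
\end{equation}
The variable $s$ is always taken modulo $2\pi$. The function $-n\beta(\vartheta)-\vartheta y+\sum\ell(\beta(\vartheta)+\vartheta r_j)$ has derivative $y(\vartheta)-y$. Therefore
\begin{equation}\label{L}
4\pi^2L=\Bigl\{\binom Nn\frac{n^nm^m}{N^N}\Bigr\}^{-1}\exp\int_0^\theta\{y(\vartheta)-y\}\,d\vartheta\le N+1 .
\end{equation}

\smallskip\noindent{\it The majorant.}
Let $b(\zeta)=\zeta/(1-e^{-\zeta})$. For $1\le d\le N$ put
\begin{align*}
H_d(t)&=\frac{d\sgn t}{2\pi\ii}\{b(\theta d)-b(zd-2\pi\ii\sgn t)\},\\
\Psi_d(x)&=\frac1{2\pi}\int_{-2\pi/d}^{2\pi/d}H_d(t)e^{zx}\,dt .
\end{align*}
The function $e^{-\theta x}\Psi_d(x)$ is the majorant of a truncated exponential found by Graham \& Vaaler \cite{GV}, which extends a construction of Beurling. We include a proof of the properties we use.

\begin{lemma}\label{major}
We have $\Psi_d(x)\ge1(x\ge0)$, with equality for $x\in d\mathbb Z$. Moreover,
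\begin{align}
H_d(t)&=z^{-1}+d/2+O(d^2|z|)=O(|z|^{-1})&&(0<|t|\le2\pi/d),\label{H0}\\
H_d(2\pi/d-u)&=\frac{d^2u}{4\pi}\{1+O(\theta d+ud)\}&&(0\le u\le\pi/d).\label{H1}
\end{align}
\end{lemma}
\noindent{\it Proof.} We have
$$H_d(t)=\frac{b(zd)}z+\frac{d\sgn t}{2\pi\ii}\{b(\theta d)-b(zd)\}.$$
Since $\theta d\le C$ and $b(\zeta)=1+\zeta/2+\cdots$, Taylor's formula gives (\ref{H0}) for $|t|\le\pi/d$. Applied to the definition of $H_d$ it gives (\ref{H1}), which implies the rest of (\ref{H0}).

For the first assertion we may take $d=1$, by scaling. With $B(\zeta)=b(\theta+\zeta)-b(\theta)$,
$$2\pi^2e^{-\theta x}\Psi_1(x)=\re\int_0^{2\pi\ii}B(\zeta-2\pi\ii)e^{\zeta x}\,d\zeta .$$
In the strip $0\le\operatorname{Im}\zeta\le2\pi$ the integrand has one pole, at $-\theta$, with residue $-2\pi\ii e^{-\theta x}$. Also $\re B(\xi-2\pi\ii)=B(\xi)$ for real $\xi$. Move the path onto the edges of the strip, to the right if $x<0$ and to the left if $x>0$. In the second case the indentation at the pole contributes $2\pi^2e^{-\theta x}$. As $b$ is increasing on $\mathbb R$, we obtain for $x\ne0$
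$$e^{-\theta x}\{\Psi_1(x)-1(x>0)\}=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty|B(-\xi\sgn x)|e^{-\xi|x|}\,d\xi .$$
The function $B$ is bounded on the negative axis, so letting $x\downarrow0$ gives $\Psi_1(0)=1$. \hfill$\Box$

\medskip
Let $\tau=\lceil w\rceil-w$, and let $V$ be a Bernoulli variable with mean $\tau$, independent of $W$. Then $Q(w)=P(W+V-\lceil w\rceil\ge0)$. Put
$$g(z)=Ee^{z(V-\tau)},\qquad\chi_*=g(z)\chi_r,\qquad\Delta_*=\Delta+\tau(1-\tau).$$
Lemma~\ref{major} and (\ref{mgf}) give
\begin{equation}\label{basic}
P(S_a\ge y)\le E\Psi_d(S_a-y)=L\iint_{|t|\le2\pi/d}H_d\chi_a,\qquad Q(w)=L\iint_{|t|\le2\pi}H_1\chi_* .
\end{equation}
The map $(s,t)\mapsto(-s,-t)$ conjugates these integrands, so their integrals over symmetric sets are real. If $\Delta_*=0$, then $a=r$ and $P(S_a\ge y)=Q(w)$. We may therefore assume $\Delta_*>0$.

\smallskip\noindent{\it Bounds for the modulus.}
Let $\|\cdot\|$ be the distance to $2\pi\mathbb Z$, and set
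$$q_a(s,t)=\sum_j\|s+ta_j\|^2,\qquad\rho^2=Ns^2+N^3t^2,\qquad\Omega=\{\rho^2\le N\},$$
$$\omega=\frac1{1+\theta^2\Delta_*},\qquad G=\theta\Delta_*\omega N^{-2}.$$
We often use that $ds\,dt$ is $N^{-2}$ times Lebesgue measure in the variables $(N^{1/2}s,N^{3/2}t)$.

\begin{lemma}\label{modulus}
{\rm(i)} $|\chi_a|\le\exp(-c\theta^2\Delta-cq_a)\le C\omega e^{-cq_a}$.

There is $c_0>0$ such that the following hold when $\Delta\le c_0N^3$.

\noindent{\rm(ii)} If $|s|,|t|\le\pi$ and $t^2\Delta\le c_0N$, then $q_a\ge c\min(\rho^2,N)$.

\noindent{\rm(iii)} If $t$ ranges over an interval of length $l\le\pi$ with $l^2\Delta\le c_0N$, then $\iint|\chi_a|\le C\omega N^{-2}$.
\end{lemma}
\noindent{\it Proof.} For real $x$ and $\varphi$,
$$|1+e^{x+\ii\varphi}|^2=(1+e^x)^2\{1-2\ell''(x)(1-\cos\varphi)\}.$$
Hence $|\chi_a|\le\chi_a(0,0)e^{-cq_a}$. Lemma~\ref{scores}(iii) gives $\chi_a(0,0)\le e^{-c\theta^2\Delta}$, which proves (i).

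Consider (ii) for $a=r$. If $|t|\le1/N$, then $\|s+tr_j\|\ge c|s+tr_j|$, so $q_r\ge c\rho^2$. Otherwise $k=\lceil1/(4|t|)\rceil$ satisfies $k\le N/2$ and $\|kt\|\ge1/4$. Comparing the terms $j$ and $j+k$ then gives $q_r\ge cN$. The general case follows from
\begin{equation}\label{tri}
\sqrt{q_a}\ge\sqrt{q_r}-|t|\sqrt\Delta ,
\end{equation}
which is a consequence of $\sum e_j^2\le\Delta$.

For (iii), let $(s',t')$ minimize $q_a$ over the closed region of integration. The triangle inequality gives $q_a(s-s',t-t')\le4q_a(s,t)$ on that region. Now apply (i) and (ii). \hfill$\Box$

\smallskip\noindent{\it Frequencies near zero.}
On $\Omega$ we have $|s+t\xi|\le3/2$ for $|\xi|\le N/2$. So $\ell$ is analytic with bounded derivatives at the points $\beta+\ii s+z\xi$. The linear term of $\log\chi_r$ vanishes by the choice of the tilt, and
\begin{equation}\label{taylor}
\log\chi_r=-\frac12\sum\nu_j(1-\nu_j)(s+tr_j)^2+O(\rho^3N^{-1/2}).
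\end{equation}
The function $z^{-2}\log g(z)$ is analytic near $0$ and equals $\tau(1-\tau)\{1/2+O(|z|)\}$. It follows that on $\Omega$
\begin{equation}\label{phase}
e^{-C\rho^2}\le|\chi_r|\le e^{-c\rho^2},\qquad\chi_*=|\chi_r|\{1+O((1+\rho)^3N^{-1/2})\}.
\end{equation}
In particular $I:=\iint_\Omega|\chi_r|\asymp N^{-2}$. By Lemma~\ref{scores}(iii),
\begin{equation}\label{Gamma}
\chi_a=\chi_*e^{-z^2\Gamma},\qquad\Gamma(s,t)=\int\ell''(\beta+\ii s+z\xi)\mu(\xi)\,d\xi+z^{-2}\log g(z).
\end{equation}
Here $\Gamma_0:=\Gamma(0,0)\asymp\Delta_*$ and $\Gamma=\Gamma_0\{1+O(\rho N^{-1/2})\}$. Put $T=\theta^2\Gamma_0$ and $\delta=\Delta_*/N^3$.

\begin{lemma}\label{centre}
If $\eta=\eta(\ep)>0$ is small enough and $\Delta\le\eta N^3$, then
$$\mathcal C:=\iint_\Omega H_1(\chi_*-\chi_a)=\theta\Gamma_0I\,\frac{1-e^{-T}}T\{1+O(\sqrt\delta+N^{-\ep})\}\ge cG .$$
\end{lemma}
\noindent{\it Proof.} Write $z^2\Gamma=T-t^2\Gamma_0+\mathcal E$, where $\mathcal E=2\ii\theta t\Gamma_0+z^2(\Gamma-\Gamma_0)$. Since $\theta\le C/N$ and $|t|\le\rho N^{-3/2}$,
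$$|\mathcal E|\le C(\sqrt{\delta T}\rho+\delta\rho^3N^{-1/2}).$$
For $0\le x\le1$ this gives $x|\mathcal E|+xt^2\Gamma_0\le C\sqrt\delta(xT+\rho^2)$. By (\ref{Gamma}),
$$H_1(\chi_*-\chi_a)=\int_0^1z\,(zH_1\Gamma\chi_*)\,e^{-xT+xt^2\Gamma_0-x\mathcal E}\,dx .$$
Replace $zH_1\Gamma\chi_*e^{-x\mathcal E}$ by $\Gamma_0|\chi_r|$. For small $\eta$, (\ref{H0}) and (\ref{phase}) show that the integrand changes by at most
$$C\Gamma_0(\theta+\rho N^{-3/2})\{x\sqrt{\delta T}\rho+(1+\rho)^3N^{-1/2}\}e^{-3xT/4-c\rho^2}.$$
We have $x\sqrt Te^{-xT/4}\le C$, $N^{-3/2}\sqrt{\delta T}\le C\theta\delta$ and $N^{-2}\le C\theta N^{-\ep}$. So the change is at most
$$C\theta\Gamma_0(\sqrt\delta+N^{-\ep})(1+\rho)^4e^{-xT/2-c\rho^2}.$$
Its integral has the stated order, because $\int_0^1e^{-xT/2}dx\le2(1-e^{-T})/T$.

After the replacement, the part $\ii t$ of the factor $z$ integrates to zero, since $|\chi_r|$ is even. Finally $\iint_\Omega|\chi_r|e^{xt^2\Gamma_0}=I\{1+O(\delta)\}$ and $(1-e^{-T})/T\asymp\omega$. \hfill$\Box$

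\smallskip\noindent{\it Resonant frequencies.}
Let $t_0=N^{-1+\ep/3}$. Put $D(t)=N^{3-\ep}$ for $t\le\pi$ and $D(t)=N^2$ for $t>\pi$. Call $t\in[t_0,2\pi-t_0]$ {\it resonant} for a pooled sample if
$$\Delta\le D(t)\qquad\text{and}\qquad\min_sq_a(s,t)<N^{\ep/3}.$$
Let $R$ be the Lebesgue measure of the set of resonant $t$. The next lemma is proved by a chain argument in the tradition of the Littlewood--Offord problem \cite{Erd}.

\begin{lemma}\label{switch}
Let $J=\lceil(\log N)^2\rceil$. For each $t\in[t_0,2\pi-t_0]$, we have $P_0(t\text{ is resonant})\le(4/5)^J$.
\end{lemma}
\noindent{\it Proof.} Write $Z_i=F^{-1}(U_i)$ with independent uniform $U_i$. Divide $(0,1)$ into consecutive intervals $I_0,\dots,I_{6J}$ of equal length. For $1\le f\le J$, the points in $I_{6f-4}\cup I_{6f}$ form group $f$.

Condition on all points outside the groups, on the membership of each group, and on the position of each member relative to the left end of its interval. What remains are independent fair coins, which place each member in the left or the right interval of its group. Put $M=\lfloor N/(14J)\rfloor$. By Chernoff's bound, except with probability $7Je^{-N/(56J)}$, every group and every other interval has at least $M$ points. Assume this, and condition also on all but $M$ coins in each group. The configuration is now uniform on $(\{0,1\}^M)^J$.

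Let $k=\lfloor\min(\pi/\|t\|,\sqrt M/4)\rfloor\ge1$. The cube $\{0,1\}^M$ is a disjoint union of $\binom M{\lfloor M/2\rfloor}\le2^M/\sqrt M$ chains in which each step changes one $0$ to $1$ \cite{BTK}. Cut each chain into runs of length $2k$, with fewer than $2k$ elements left over. In each run, pair the elements that are $k$ steps apart. This divides the cube into pairs and singletons, whose total number is at most
$$2^M(1/2+k/\sqrt M)\le\tfrac34\,2^M .$$
Taking products divides the configurations into at most $(3/4)^J2^{MJ}$ cells. It suffices to show that $t$ is resonant for at most one configuration in each cell.

Suppose that it is resonant for two. They differ in some group $f$, where exactly $k$ points cross $I_{6f-2}$, all in the same direction. In all, at most $Jk$ points move. No other point crosses $I_{6f-2}$, and none crosses $I_0$. In both configurations every moved point is separated from these two intervals by at least $M$ points. Let $a(i)$ and $a'(i)$ be the two scores of observation $i$. For $U_i\in I_{6f-2}$ and $U_j\in I_0$, Lemma~\ref{scores}(ii) gives
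$$\{a(i)-a(j)\}-\{a'(i)-a'(j)\}=\pm k+O(JkD(t)/M^3).$$
We have $\|kt\|=k\|t\|$. The definition of $D(t)$ gives $tD(t)/N^3\le2\pi N^{-\ep/3}\|t\|$. Thus $t$ times the left side has distance at least $k\|t\|/2$ from $2\pi\mathbb Z$. Summing squares over $M$ disjoint pairs $(i,j)$ yields
$$Mk^2\|t\|^2/4\le4\{\min_sq_a(s,t)+\min_sq_{a'}(s,t)\}<8N^{\ep/3}.$$
The left side is at least $c\min(M,M^2t_0^2)\ge cN^{2\ep/3}/J^2$. This is a contradiction for large $N$. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem~\ref{main}}

Fix a sufficiently small $\eta=\eta(\ep)\le c_0/(4\pi^2)$. We show that every pooled sample satisfies
\begin{equation}\label{claim}
Q(w)-P(S_a\ge y)\ge L\bigl\{cN^{-5}\Delta_*-CNR\,1(\eta N<\Delta\le N^{3-\ep})\bigr\}.
\end{equation}
Note that $G\ge cN^{-4}\Delta_*$ by (\ref{theta}).

The numbers $r_j-r_1$ and $nr_1-y-\tau$ are integers. So $\chi_*$ and $q_r$ are invariant under $(s,t)\mapsto(s-2\pi r_1,t+2\pi)$. Put
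$$\Omega'=\{(s-2\pi r_1,2\pi-u):(s,u)\in\Omega,\ u\ge0\},$$
and write $\rho=\rho(s,u)$ at such a point. By Lemma~\ref{modulus}(ii), $q_r\ge cN$ on the part of $\{|t|\le2\pi\}$ outside $\Omega\cup\Omega'\cup(-\Omega')$. With (\ref{H1}) this gives
\begin{equation}\label{outer}
\iint_{\{|t|\le2\pi\}\setminus\Omega}|H_1\chi_*|=O(N^{-7/2}).
\end{equation}

\smallskip\noindent{\it Case 1: $\Delta\le\eta N$.}
Use (\ref{basic}) with $d=1$. Here $G\ge c\Delta_*N^{-4+\ep}$. By Lemma~\ref{centre} it is enough to prove
\begin{equation}\label{case1}
\iint_{\{|t|\le2\pi\}\setminus\Omega}H_1(\chi_a-\chi_*)\le C\Delta_*N^{-4}.
\end{equation}

Outside $\Omega\cup\Omega'\cup(-\Omega')$, the argument for (\ref{tri}) gives $q_{r+xe}\ge cN$ for $0\le x\le1$, since $\eta$ is small. Also $\chi_{r+xe}(0,0)\le1$, by convexity of $\ell$. Differentiate $\chi_{r+xe}$ in $x$. Omitting one factor of the product changes $q_{r+xe}$ by at most $\pi^2$, so $|\chi_a-\chi_r|\le Ce^{-cN}\sum|e_j|$. Moreover $|g(z)-1|\le C\tau(1-\tau)$ and $|H_1|\le CN^2$. This region therefore contributes $O(\Delta_*e^{-cN})$. By symmetry, it remains to bound the real part of the integral over $\Omega'$ from above.

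First let $\Delta\le\sqrt N$. On $\Omega'$ we have $z=\theta-\ii u+2\pi\ii$ and
$$\frac{\chi_a}{\chi_*}=\frac{e^{2\pi\ii\tau}}{g(\theta-\ii u)}\prod_j\bigl\{1+\ell'(\beta+\ii s+(\theta-\ii u)r_j)(e^{ze_j}-1)\bigr\}.$$
Compare this with the constant
$$\kappa=e^{2\pi\ii\tau}\prod_j\{1+\nu_j(e^{2\pi\ii e_j}-1)\}.$$
Every factor of $\kappa$ has modulus at most one, and $|\kappa-1|\le C\Delta_*$ by Lemma~\ref{scores}(i). The $j$th factors of the two products differ by $O(|e_j|(1+\rho)N^{-1/2})$, and $g(\theta-\ii u)=1+O(\tau(1-\tau)N^{-2})$. Hence
$$|\chi_a/\chi_*-\kappa|\le\exp\{C\Delta_*(1+\rho)N^{-1/2}\}-1\le C\Delta_*N^{-1/2}e^{C\rho}.$$
With (\ref{H1}) and (\ref{phase}) we obtain
$$H_1(\chi_a-\chi_*)=\frac u{4\pi}|\chi_r(s,-u)|\bigl\{\kappa-1+O(\Delta_*N^{-1/2}e^{C\rho})\bigr\}.$$
The leading term has nonpositive real part, since $|\kappa|\le1$. The error integrates to $O(\Delta_*N^{-4})$.

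Now let $\sqrt N<\Delta\le\eta N$. By (\ref{outer}) the term $\chi_*$ contributes $O(\Delta N^{-4})$. On $\Omega'$,
$$q_a\ge q_r-2t\sum_j\|s-ur_j\|\,|e_j|\ge c\rho^2-C\rho\Delta N^{-1/2}.$$
For large $C_2$, the part of $\Omega'$ where $\rho\ge C_2\Delta N^{-1/2}$ therefore contributes $O(N^{-7/2})=O(\Delta N^{-4})$ to $\iint|H_1\chi_a|$. On the remaining part $|H_1|\le Cu\le C\Delta N^{-2}$, and Lemma~\ref{modulus}(iii) gives $O(\Delta N^{-4})$. This proves (\ref{case1}).

\smallskip\noindent{\it Case 2: $\eta N<\Delta\le\eta N^3$.}
For $1\le d\le N$, equations (\ref{basic}) and (\ref{outer}) give
\begin{equation}\label{split}
\frac{E\Psi_d(S_a-y)-Q(w)}L=-\mathcal C+\iint_\Omega(H_d-H_1)\chi_a+\mathcal R_d+O(N^{-7/2}),
\end{equation}
where $\mathcal R_d$ is the integral of $H_d\chi_a$ over $\{|t|\le2\pi/d\}\setminus\Omega$. The last term is $o(G)$, because
$$G\ge cN^{-2}\min(\theta\Delta,1/\theta)\ge cN^{-3+\ep}.$$
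Choose
$$d=\begin{cases}1,&\Delta\le N^2,\\2,&N^2<\Delta\le N^{3-\ep},\\2\pi\sqrt{\Delta/(c_0N)},&\Delta>N^{3-\ep}.\end{cases}$$
The second term of (\ref{split}) vanishes when $d=1$. In general it is $O(d\omega N^{-2})=O(Gd/(\theta\Delta))$, by (\ref{H0}) and Lemma~\ref{modulus}. By (\ref{theta}) this is $O(GN^{-\ep/2})$ for the other two choices of $d$.

For the third choice, Lemma~\ref{modulus}(ii) gives $\mathcal R_d=O(e^{-cN})$. For the first two we split $\mathcal R_d$ into three parts, noting that $t_0^2\Delta=o(N)$.
\begin{itemize}
\item The part $|t|\le t_0$ is $O(e^{-cN})$, by Lemma~\ref{modulus}(ii).
\item The part $|t|\ge2\pi-t_0$ is $O(t_0\omega N^{-2})=O(GN^{-2\ep/3})$, by (\ref{H1}) and Lemma~\ref{modulus}(iii).
\item On the rest, $|H_d|\le CN$ and $\Delta\le D(|t|)$. The frequencies for which $|t|$ is not resonant contribute $O(N\exp(-cN^{\ep/3}))$. The others contribute $O(NR)$.
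\end{itemize}
Together with Lemma~\ref{centre}, this proves (\ref{claim}) in Case 2.

\smallskip\noindent{\it Case 3: $\Delta>\eta N^3$.}
Put $x=\theta N^{3/2}$. If $x\ge1$, then $\re z^{-1}$ is positive everywhere and is at least $1/(2\theta)$ for $\rho\le1$. So (\ref{H0}), (\ref{basic}), (\ref{phase}) and (\ref{outer}) give
$$Q(w)\ge cLN^{-2}/\theta=cLN^{-1/2}/x .$$
By (\ref{mgf}) and Lemma~\ref{modulus}(i),
$$P(S_a\ge y)\le Ee^{\theta(S_a-y)}\le CLN^{-1/2}e^{-c\eta x^2}.$$
If $x$ exceeds a suitable constant $x_0(\ep)$, the left side of (\ref{claim}) is thus at least $Q(w)/2\ge cL/N$.

Suppose $x\le x_0$, and put $\sigma_a^2=mnN^{-2}\sum a_j^2$. The Berry--Esseen theorem for sampling without replacement \cite{Hog} states that, for $a\ne0$ with zero sum,
\begin{equation}\label{BE}
\sup_\xi|P(S_a<\xi\sigma_a)-\Phi(\xi)|\le\frac{C\sum|a_j|^3}{\sigma_a\sum a_j^2}\le\frac{CN}{\sigma_a}.
\end{equation}
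Let $\xi_a=y/\sigma_a\in(0,\infty]$. Then $cN^{-1/2}\le\xi_r\le C$ and $\xi_a\ge(1+c)\xi_r$. In particular $Q(w)\ge P(S_r\ge y)\ge c$. If $\xi_a$ exceeds a large constant, Chebyshev's inequality gives $P(S_a\ge y)\le2/\xi_a^2\le Q(w)/2$. Otherwise (\ref{BE}) and $y\ge N^{1+\ep}$ give
$$Q(w)-P(S_a\ge y)\ge\Phi(\xi_a)-\Phi(\xi_r)-CN^{-\ep}\xi_a\ge c\xi_a .$$
In both situations the difference is at least $cN^{-1/2}$, which is at least $cLN^{-3/2}$ by (\ref{L}). Since $\Delta_*\le N^3$, this completes the proof of (\ref{claim}).

\smallskip\noindent{\it Averaging over the pooled sample.}
The Cauchy--Schwarz inequality, Lemma~\ref{scores}(iv) and Lemma~\ref{switch} give
\begin{align*}
E_0[R\,1(\Delta>\eta N)]&\le\int_{t_0}^{2\pi-t_0}\{P_0(t\text{ is resonant})P_0(\Delta\ge15)\}^{1/2}\,dt\\
&\le2\pi(4/5)^{J/2}N^5E_0\Delta .
\end{align*}
The factor $(4/5)^{J/2}$ decays faster than every power of $N$, and $L$ is not random. So (\ref{claim}) yields
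$$Q(w)-P_0(\WW\ge w)\ge cLN^{-5}E_0\Delta_*\ge0 .$$
Equality requires $\tau=0$ and, by Lemma~\ref{scores}(i), $K(-|Z_1-Z_2|/h)=0$ almost surely. We have $K(0)=1/2$, and $P_0(|Z_1-Z_2|<x)>0$ for every $x>0$. So $F$ must be continuous and $K=K_0$. This proves the theorem.

\bigskip\noindent{\bf Proof of Theorem~\ref{normal}}

Let $w=mn/2+v\sqrt{mnN/12}$. If a sample from a continuous distribution is multiplied by a factor tending to infinity, then $\WW$ tends to the ordinary Mann--Whitney statistic. This and Theorem~\ref{main} give
$$P(W>w)\le\sup_FP_0(\WW>w)\le Q(w)\le P(W>w-1).$$
The Edgeworth expansion of the Wilcoxon distribution \cite{BZ,Rob78} states that, uniformly in $x$,
$$P\Bigl(W>\frac{mn}2+x\sigma\Bigr)=1-\Phi(x)-\frac{1-\lambda+\lambda^2}{20\lambda(1-\lambda)N}(x^3-3x)\phi(x)+o(N^{-1}).$$
Both $w$ and $w-1$ correspond to $x=v-v/(2N)+O(N^{-3/2})$, and the result follows.

\bigskip\noindent{\bf Proof of Theorem~\ref{cond}}

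Choose $\ep$ so small that the preceding estimates apply, and put $\varsigma^2=\lambda(1-\lambda)/12$. Then $\sigma\sim\varsigma N^{3/2}$. Now $N\theta\to0$, so $\nu_j\to\lambda$ uniformly and $y'(\vartheta)\sim\sigma^2$ on $[0,\theta]$. Hence $\theta\sim v/\sigma$. Stirling's formula, (\ref{L}) and (\ref{taylor}) give
$$4\pi^2L\sim\sqrt{2\pi N\lambda(1-\lambda)}\,e^{-v^2/2},\qquad I\sim\frac{2\pi}{\sigma\sqrt{N\lambda(1-\lambda)}},\qquad LI\sim\frac{\phi(v)}\sigma .$$

\smallskip\noindent{\it Upper bound.}
Take any sequence of pooled samples. By (\ref{claim}) we may assume $\eta N<\Delta\le N^{3-\ep}$. Apply (\ref{split}) with $d=\max\{2,2\pi\sqrt{\Delta/(c_0N)}\}$, for which $\mathcal R_d=O(e^{-cN})$. This gives
$$N\{P(S_a\ge y)-Q(w)\}\le-c\Delta/N^2+C\sqrt\Delta/N+o(1).$$
Passing to a subsequence, we may therefore assume $12\Delta/N^2\to\gamma^2$ with $0<\gamma<\infty$.

Now let $d\sim\gamma'\sqrt N$ for some $\gamma'>0$. Since $\Gamma_0\sim\lambda(1-\lambda)\Delta/2$ and $T\to0$, Lemma~\ref{centre} gives $\mathcal C\sim v\varsigma\gamma^2\sqrt NI/2$. On $\Omega$ we have $H_d-H_1=d/2+O(1)$, and $\iint_\Omega\chi_a\sim I$ by (\ref{phase}) and (\ref{Gamma}). So (\ref{split}) becomes
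\begin{equation}\label{sharp}
N\{E\Psi_d(S_a-y)-Q(w)\}=\frac{\phi(v)}{2\varsigma}(\gamma'-v\varsigma\gamma^2)+NL\mathcal R_d+o(1).
\end{equation}

Suppose $\gamma'>\gamma$. We claim that $q_a\ge c'N$ on $\{|t|\le2\pi/d\}\setminus\Omega$, for some $c'>0$ independent of $N$. When $t^2\Delta\le c_0N$, this is Lemma~\ref{modulus}(ii). Otherwise $|t|\asymp N^{-1/2}$, and comparison with an integral gives
$$q_r=\pi^2N/3+O(|t|^{-1}+N|t|)$$
uniformly in $s$. Then (\ref{tri}) yields $\sqrt{q_a}\ge\pi\sqrt{N/3}\,\{1-\gamma/\gamma'+o(1)\}$, as claimed. Thus $\mathcal R_d$ is exponentially small. Letting $\gamma'\downarrow\gamma$ in (\ref{sharp}), we find that the upper limit in the theorem is at most
$$\max_{\gamma>0}\frac{\phi(v)}{2\varsigma}(\gamma-v\varsigma\gamma^2)=\frac{\phi(v)}{8v\varsigma^2}=\frac{3\phi(v)}{2\lambda(1-\lambda)v}.$$

\smallskip\noindent{\it Lower bound.}
Let $\gamma=1/(2v\varsigma)$ be the maximizer. We first find integers $d\sim\gamma\sqrt N$ for which the fractional parts of $N/(2d)$ and $y/d$ tend to $1/2$ and $1$.

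Fix $\gamma'>\gamma$, and let $d$ run over the integers in $[\gamma\sqrt N,\gamma'\sqrt N]$. For integers $(k_1,k_2)\ne(0,0)$ put $f(x)=(k_1N/2+k_2y)/x$. If $k_2\ne0$, then $|f'''|\asymp N^{-1/2}$ on this interval. If $k_2=0$, then $|f''|\asymp N^{-1/2}$. Van der Corput's estimates \cite[Theorems 5.9 and 5.11]{Tit} bound $\sum e^{2\pi\ii f(d)}$ over an interval of length $X\ge1$ by
\begin{align*}
&O(X\Lambda^{1/2}+\Lambda^{-1/2})&&\text{if }|f''|\asymp\Lambda,\\
&O(X\Lambda^{1/6}+X^{1/2}\Lambda^{-1/6})&&\text{if }|f'''|\asymp\Lambda.
\end{align*}
In our case both bounds are $o(\sqrt N)$. By Weyl's criterion the pairs $(N/(2d),y/d)$ become equidistributed modulo one. Letting $\gamma'\downarrow\gamma$ slowly gives the required $d$.

It follows that $N=kd+l$ with $k$ odd and $l=o(d)$. Also the least multiple $y_1$ of $d$ with $y_1>y$ satisfies $y_1-y=o(\sqrt N)$. Form $k$ tied groups whose sizes are, in order,
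$$d+l,\ d-l,\ d+l,\ \dots,\ d+l .$$
Consecutive midranks differ by $d$, and the pattern is symmetric. So the centred midranks $a_j$ all lie in $d\mathbb Z$. Moreover $12\Delta\sim kd^3\sim\gamma^2N^2$.

Apply (\ref{sharp}) to these scores, with $\gamma'=\gamma$ and with $y_1$ and $w_1=y_1+mn/2$ in place of $y$ and $w$. By Lemma~\ref{major}, $E\Psi_d(S_a-y_1)=P(S_a\ge y_1)$ exactly. The function $q_a$ has period $2\pi/d$ in $t$. By the claim above, used with $2d$ in place of $d$, it is at least $c'N$ on $\{|t|\le\pi/d\}\setminus\Omega$. So only the translates of $\Omega$ at $t=\pm2\pi/d$ matter in $\mathcal R_d$, and (\ref{H1}) gives $\mathcal R_d=O(d^2N^{-7/2})$. Hence $NL\mathcal R_d\to0$ and
$$N\{P(S_a\ge y_1)-Q(w_1)\}\to\frac{3\phi(v)}{2\lambda(1-\lambda)v}.$$

For integers $j\ge w-1$, Fourier inversion in (\ref{mgf}) gives
$$P(W=j)\le CL\iint_{|t|\le\pi}|\chi_r|=O(N^{-3/2}).$$
Therefore $Q(w)-Q(w_1)=o(N^{-1})$.

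Finally, for the given $K$ and $h$, place the tied groups so far apart that every smoothed score is within $(y_1-y)/N$ of its centred midrank. This is possible because $K(\infty)=1$. Every subset whose midrank sum is at least $y_1$ then has smoothed sum at least $y$. This gives the lower bound and completes the proof.

\end{document}
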